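# Parameter-free stochastic optimization pays only for the noise in one direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonsmooth convex minimization from stochastic subgradients of norm at most $L$, when the distance $D$ to a minimizer is known only up to a factor $\rho$. In the worst case, this uncertainty multiplies the expected error by $\sqrt{\log\rho}$. We show that the factor need only multiply $\sigma$, the largest standard deviation of the noise in a single direction. Our algorithm knows neither $\sigma$ nor the horizon $T$. Its expected regret is a constant multiple of the bound of AdaGrad tuned with $D$, plus $O(D\sigma\sqrt{T\log\rho}+DL\log\rho)$. For $T\ge\log^2\rho$, the price of adaptivity is therefore exactly of order $1+(\sigma/L)\sqrt{\log\rho}$. If $\sigma$ is known, it suffices that it bounds the noise at the minimizer.

## 1 Introduction

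Let $f$ be a convex function with a minimizer $x_*$ in a closed convex set $\Theta\subseteq\mathbb R^d$. Starting from $x_1\in\Theta$, we choose points $x_t\in\Theta$ and observe random subgradients of norm at most $L$. Following Chzhen, Giraud and Stoltz [CGS23], we measure performance by the cumulative regret
$$R_T=\sum_{t=1}^T\big(f(x_t)-f(x_*)\big).$$
The average of the iterates has error at most $R_T/T$.

If $D=\|x_1-x_*\|$ is known, AdaGrad [DHS11] restricted to the ball of radius $D$ gives
$$\mathbb E R_T\le cD\,\mathbb E\sqrt{S_T},\tag{1}$$
where $S_T$ is the sum of the squared norms of the observed subgradients. Suppose instead that we only know $D\le\rho\gamma_0$, and that we accept bounds in terms of $D_{\gamma_0}=D\vee\gamma_0$. Parameter-free algorithms then guarantee a regret of order $LD_{\gamma_0}\sqrt{T\log\rho}$ [MO14]. Carmon and Hinder [CH24] proved that this cannot be improved in general.

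Their hard instance is a biased coin: it is one-dimensional, and almost the whole subgradient is noise. But a large $S_T$ can have two other causes, namely the kinks of $f$ and noise that is spread over many directions. Our aim is to show that neither has to be multiplied by the logarithm.

The starting point is the inequality on which [CGS23] rests. For a fixed function,
$$0\le f(x)-f(x_*)\le\langle g,x-x_*\rangle,\qquad g\in\partial f(x).\tag{2}$$
It has no counterpart in online convex optimization (OCO). In [CGS23] it serves to localize the iterates. We use it to reweight the rounds, since a sum of nonnegative terms changes little under weights close to one.

**Main contributions.**

1. We give an anytime algorithm that attains (1) up to additive terms, in which the logarithm multiplies only $\sigma\sqrt T$ and $L$. It does not need to know $\sigma$.
2. We determine the price of adaptivity at every noise level. It is bounded when $\sigma\lesssim L/\sqrt{\log\rho}$, which includes all noise of effective rank at least $\log\rho$.
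3. We prove the same bound in terms of the noise at the minimizer, when its level is known.

**Notation.** We translate so that $x_1=0$. The norm is Euclidean. We write $\mathrm{Proj}_\Theta$ for the projection onto $\Theta$, and $\mathrm{Proj}_r$ for the projection onto the centered ball of radius $r$. We put $a_-=(-a)\vee0$. The symbols $\mathbb E_t$ and $\mathrm{Var}_t$ are conditional on everything preceding the draws of round $t$. The letter $c$ denotes positive universal constants.

## 2 Main result

**Assumption 1.** The set $\Theta$ is closed and convex, and $f$ is convex with a minimizer $x_*$ on $\Theta$. A call at $x\in\Theta$ returns $G(x,\xi)$ for a fresh independent copy of $\xi$, where $\mathbb E\,G(x,\xi)\in\partial f(x)$ and $\|G(x,\xi)\|\le L$.

The noise level at $x$ is defined by
$$\sigma(x)^2=\max_{\|u\|=1}\mathrm{Var}\,\langle G(x,\xi),u\rangle .$$
This is the top eigenvalue of the covariance matrix. It can be $d$ times smaller than the total variance.

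---

**Algorithm 1**

**Input:** $\Theta$, $L$, $\gamma_0>0$, and a positive nondecreasing sequence $(\lambda_k)_{k\ge1}$ with $\sum_k1/\lambda_k\le1$.

Put $\gamma_k=2^k\gamma_0$ and $B_k=\sqrt{\lambda_k}\,\gamma_k$. Perform successive *runs* with budgets $h=2^\ell\cdot16L\lambda_1$, for $\ell=0,1,\dots$ Each run starts afresh with $v_\infty=0$ and goes through *phases* $k=1,2,\dots$

**Opening phase $k$.** If $h<16L\lambda_k$, end the run. Otherwise the *experts* are the integers $j$ with $\gamma_k\le\gamma_j\le B_k$, together with a *scout* indexed by $\infty$. An integer expert that is new in this run receives $v_j=v_\infty$. Set
$$\pi_j=\frac1{2(j-k+1)(j-k+2)},\quad\theta_j=\frac1{\gamma_kh},\qquad\pi_\infty=\frac12,\quad\theta_\infty=\frac{\lambda_k}{B_kh},$$
and initialize $p=\pi$, $y=0$, $Q=W_k=0$.

**Round $t$ of phase $k$.** Below, $j$ ranges over all experts, including the scout.

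1. Integer experts propose $z_j=\gamma_jv_j$, and the scout proposes $z_\infty=B_kv_\infty+y$. Set
$$z=\frac{\sum_jp_j\theta_jz_j}{\sum_jp_j\theta_j},\qquad x_t=\mathrm{Proj}_\Theta(z).$$
2. Call the oracle twice at $x_t$ to get $G_t,G_t'$. Let $n$ be the unit vector along $z-x_t$, or $0$ if $z=x_t$. Set $g=G_t+\langle G_t,n\rangle_-\,n$, define $g'$ likewise, and put $\delta=(g-g')/2$.
3. With $a_j=\langle g,z-z_j\rangle$ and $a_j'=\langle g',z-z_j\rangle$, set
$$\hat g_j=\frac{(1-\theta_ja_j')\,g+(1-\theta_ja_j)\,g'}2,\qquad p_j\leftarrow p_j\Big(1+\theta_j\frac{a_j+a_j'}2\Big).$$
4. Add $-\langle\hat g_\infty,v_\infty\rangle$ to $Q$. Add to $W_k$ the quantity
$$\omega=\|g\|^2+\|g'\|^2+\gamma_k^{-2}\Big(\langle\delta,z\rangle^2+\sum_j\pi_j\langle\delta,z-z_j\rangle^2\Big).$$
5. Update $v_j\leftarrow\mathrm{Proj}_1(v_j-\hat g_j/h)$ and $y\leftarrow\mathrm{Proj}_{\gamma_k}(y-B_k\hat g_\infty/h)$.
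6. If $W_1+\dots+W_k>h^2$, end the run. Otherwise, if $Q>32\tau_k$, where $\tau_k=h/\lambda_k+W_k/h$, the phase *passes its test*: go on to open phase $k+1$.

---

A round costs one projection onto $\Theta$ and $O(1+\log\lambda_k)$ vector operations. Counting its two calls as two rounds only changes constants. Here $S_T=\sum_{t\le T}(\|G_t\|^2+\|G'_t\|^2)$.

**Theorem 1.** *Under Assumption 1, let $\sigma=\sup_{x\in\Theta}\sigma(x)$. With the sequences $(\lambda_k)$ of Section 4.1, Algorithm 1 satisfies, for all $T\ge 1$,*
$$\mathbb ER_T\le cD_{\gamma_0}\Big(\mathbb E\sqrt{S_T}+\sigma\sqrt{\lambda T}+L\lambda\Big).$$
*If a bound $\rho\ge D_{\gamma_0}/\gamma_0$ is available, then $\lambda=\log_2(2\rho)$. If none is available, then $\lambda=K\log^2(1+K)$ with $K=\log_2(2D_{\gamma_0}/\gamma_0)$.*

Parameter-free OCO algorithms [MS12, MO14, CO18, MK20] place the logarithm on $L\sqrt T$ or on $\sqrt{S_T}$. So do the stochastic guarantees for the step-size rules of [CGS23] and [IHC23]. Preconditioned OCO methods [CS19, MK20] have bounds in terms of $\sum_t\langle G_t,x_*\rangle^2$. That sum is not centered, and for nonsmooth $f$ it can be of order $L^2D^2T$ without any noise.

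For the optimization error at a fixed confidence level, [CH22] reduce the overhead to an iterated logarithm, which still multiplies the leading term. It is removed in [LKB+25] by solving a regularized empirical risk problem, which bounds the number of samples rather than the number of subgradient calls. The recent work [KCH26] avoids the lower bound for jointly unknown $L$ and $D$ by assuming a model–loss structure. None of these bounds the regret as Theorem 1 does.

The closest results are the lower bound of [CH24], whose scope Theorem 1 delimits, and the regret analysis of [CGS23]. The shape of our bound recalls sub-Gaussian mean estimation [LM19], where the confidence level multiplies only the top eigenvalue of the covariance.

## 3 Warm-up: a window of scales

> **Simplified setup**
> 1) There is no constraint: $\Theta=\mathbb R^d$.
> 2) $T$ and $\sigma$ are known.
> 3) $\gamma\le D\le\Lambda\gamma$, for a known $\gamma$ and a known power of two $\Lambda$.

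We repeatedly use the standard bound for projected gradient descent. If $y_{s+1}$ is the projection of $y_s-\eta q_s$ onto a closed convex set containing $u$, then
$$\sum_{s\le m}\langle q_s,y_s-u\rangle\le\frac{\|y_1-u\|^2}{2\eta}+\frac\eta2\sum_{s\le m}\|q_s\|^2.\tag3$$

The averaging in step 1 and the update of $p$ in step 3 form the Prod algorithm with several learning rates [CMS07, GSE14]. Giving each expert its own rescaled gradient is an idea of MetaGrad [EK16], and nonnegative regret terms are exploited with that method in [STBO25]. Here the weight of each sample is computed from the *other* sample. As a result the rescaling creates no bias, and only the noise remains in the second-order term.

**Lemma 1.** *Let finitely many experts have priors $\pi_j>0$ with $\sum_j\pi_j\le1$ and fixed rates $\theta_j>0$. Starting from $p=\pi$, combine their predictable proposals $z_j$ as in steps 1 and 3. Suppose that in every round $g,g'$ are conditionally i.i.d. of norm at most $L$, and that $\theta_jL\|z-z_j\|\le1/4$. Then, for every $j$:*

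*(i) $\mathbb E_t\hat g_j=w\,\mathbb E_tg$ for some $w\in[3/4,5/4]$, and $\|\hat g_j\|^2\le\|g\|^2+\|g'\|^2$.*

*(ii) Over any initial segment of rounds, almost surely,*
$$\sum\langle\hat g_j,z-z_j\rangle\le\frac{\log(1/\pi_j)}{\theta_j}+\theta_j\sum\langle\delta,z-z_j\rangle^2 .$$

*Proof.* By independence, $\mathbb E_t\hat g_j=(1-\theta_j\mathbb E_ta_j)\,\mathbb E_tg$. Also $\|\hat g_j\|\le\frac58(\|g\|+\|g'\|)$. This gives (i).

Put $\bar a_j=(a_j+a_j')/2$. The definition of $z$ gives $\sum_jp_j\theta_j\bar a_j=0$. Hence $\sum_jp_j$ stays constant and $p_j\le1$. As $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$\sum(\bar a_j-\theta_j\bar a_j^2)\le\log(1/\pi_j)/\theta_j.\tag4$$
Finally, $\langle\hat g_j,z-z_j\rangle=\bar a_j-\theta_ja_ja_j'=\bar a_j-\theta_j\bar a_j^2+\theta_j\langle\delta,z-z_j\rangle^2$. ∎

**Bounding the regret.** Let $h=(L+\sigma\Lambda)\sqrt T+8L\Lambda$. For $0\le i\le\log_2\Lambda$, let expert $i$ propose $2^i\gamma v_i$, with $v_i$ started at $0$ and updated as in step 5. Take $\pi_i=2^{-i-1}$ and $\theta_i=1/(\gamma h)$. For the first $i$ with $2^i\gamma\ge D$, inequalities (2) and (3) and Lemma 1 give
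$$\tfrac34\,\mathbb ER_T\le\mathbb E\sum_{t\le T}\langle\hat g_i,z-x_*\rangle\le(i+1)\gamma h+\frac{2\sigma^2\Lambda^2\gamma T}h+2^i\gamma\Big(\frac h2+\frac{L^2T}h\Big)\le9Dh.$$
The width $\Lambda$ of the window does not multiply $L\sqrt T$. It does multiply $\sigma\sqrt T$, so we can only afford $\Lambda\approx\sqrt{\log\rho}$.

### 3.1 Reaching all scales by sliding the window

Algorithm 1 slides a window of width $\sqrt{\lambda_k}$ upwards. All radii above the window share the scout's direction $v_\infty$, and each inherits it on entering. The direction is thus learned once per run, rather than once per scale. Separating direction from magnitude follows [CO18].

If $x_*$ lies beyond the window, playing at radius $B_k$ costs at most about $DQ$, where $Q$ is the gain of the scout's direction. If instead $\|x_*\|\le\gamma_k$, the auxiliary point $y$ competes with $x_*$; adding iterates in this way comes from [Cut19]. A large $Q$ would then make the regret negative, which (2) forbids up to noise.

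A large $Q$ is therefore evidence that $D>\gamma_k$, as in the reward doubling of [MS12]. Because the scout stakes $\sqrt{\lambda_k}$ times the radius under test, the threshold can be as small as $\tau_k$. These thresholds sum to at most $3h$ over a whole run.

## 4 Meta theorem: an arbitrary sequence $(\lambda_k)$

Let $k^*$ be the smallest $k\ge1$ with $\gamma_k\ge D$, and write $\gamma_*=\gamma_{k^*}$. Then $\gamma_*\le2D_{\gamma_0}$ and $k^*\le\log_2(2D_{\gamma_0}/\gamma_0)$.

**Theorem 2.** *Under Assumption 1, for every admissible $(\lambda_k)$ and every $T\ge1$, Algorithm 1 satisfies*
$$\mathbb ER_T\le6000\,D_{\gamma_0}\bigg(\mathbb E\sqrt{S_T}+\sqrt{20\lambda_{k^*}\sum_{t\le T}\mathbb E\,\sigma(x_t)^2}+16L\lambda_{k^*}\bigg).$$

The proof rests on two lemmas, proved in Appendix A. Both hold at every noise level.

**Lemma 2.** *Let $k\ge k^*$. Given the past at the opening of phase $k$, that phase passes its test with probability at most $1/4$.*

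**Lemma 3.** *Given the past at the start of a run with budget $h$, the expected regret over the rounds $t\le T$ of that run is at most $300\gamma_*h$.*

*Proof of Theorem 2.* In a round $t$ of phase $k$, write $\omega=\|g\|^2+\|g'\|^2+\lambda_k\psi_t$. Inequalities (5) and (6) of Appendix A give $\mathbb E_t\psi_t\le20\sigma(x_t)^2$. Put
$$H=\sqrt{S_T+\lambda_{k^*}\textstyle\sum_{t\le T}\psi_t}+16L\lambda_{k^*}.$$
Let $h_\ell$ be the budget of run $\ell$, and let $q_\ell$ be the probability that it starts by round $T$.

Suppose that run $\ell$ ends before round $T$ without passing the test of phase $k^*$. Then either it exceeded its budget within phases $k\le k^*$, or it failed to open such a phase. In both cases $h_\ell<H$. Lemma 2 therefore gives
$$q_{\ell+1}\le q_\ell/4+\mathbb P(h_\ell<H).$$
The sum $\Sigma=\sum_\ell h_\ell q_\ell$ has at most $T$ nonzero terms, and $\sum_\ell h_\ell\mathbf 1\{h_\ell<H\}\le2H$. Hence $\Sigma\le h_0+\Sigma/2+4\,\mathbb EH$. Since $h_0\le H$, we get $\Sigma\le10\,\mathbb EH$.

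By Lemma 3, $\mathbb ER_T\le300\gamma_*\Sigma$. Jensen's inequality finishes the proof. ∎

### 4.1 Applications of Theorem 2

Given a bound $\rho$, put $N=\lceil\log_2(2\rho)\rceil$ and $\lambda_k=2\max(N,k^2/N)$. Without a bound, put $\lambda_k=4k\log^2(k+1)$. Both sequences satisfy $\sum_k1/\lambda_k\le1$, and Theorem 1 follows. In the next two corollaries, $\lambda$ is as in Theorem 1.

**Corollary 1.** *Suppose that at every $x$ the covariance of $G(x,\xi)$ has trace at least $r\sigma(x)^2$. Then*
$$\mathbb ER_T\le cD_{\gamma_0}\Big(\big(1+\sqrt{\lambda/r}\big)\sqrt{\mathbb ES_T}+L\lambda\Big).$$

Indeed, $r\sigma(x_t)^2\le\mathbb E_t\|G_t\|^2$. So when the effective rank $r$ is at least $\lambda$, not knowing $D$ costs only a constant factor in the leading term, however large the noise is.

**Corollary 2.** *Suppose that $f=\mathbb EF(\cdot,\xi)$ and $G=\nabla F$, with every $F(\cdot,\xi)$ convex and $\beta$-smooth on $\mathbb R^d$. Let $M_*^2=\mathbb E\|G(x_*,\xi)\|^2$. Then*
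$$\mathbb ER_T\le cD_{\gamma_0}\Big(M_*\sqrt T+\sigma(x_*)\sqrt{\lambda T}+(L+\beta D_{\gamma_0})\lambda\Big).$$

*Proof.* Smoothness and the optimality of $x_*$ give $\mathbb E\|G(x,\xi)-G(x_*,\xi)\|^2\le2\beta(f(x)-f(x_*))$. Hence
$$\mathbb ES_T\le4M_*^2T+8\beta\,\mathbb ER_T,\qquad\sum_{t\le T}\mathbb E\,\sigma(x_t)^2\le2\sigma(x_*)^2T+4\beta\,\mathbb ER_T.$$
Substitute in Theorem 2 and solve for $\mathbb ER_T$. ∎

The first two terms of Theorem 1 are necessary. The following statement combines known arguments, given in Appendix B.

**Proposition 1.** *Let $\rho\ge2$, $m\ge\log\rho$ and $0\le\sigma\le L$. For every randomized algorithm that makes $m$ calls and outputs $\hat x\in\Theta$, there is a problem satisfying Assumption 1, with $D\le\rho\gamma_0$ and $\sigma(\cdot)\le\sigma$, on which*
$$\mathbb Ef(\hat x)-f(x_*)\ge cD_{\gamma_0}\frac{L+\sigma\sqrt{\log\rho}}{\sqrt m}.$$

Applying it to the average iterate and comparing with Theorem 1 gives the exact price.

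**Corollary 3.** *Let $\rho\ge2$, $T\ge\log^2\rho$ and $0\le\sigma\le L$. Take the infimum over algorithms making two calls per round, and the supremum over problems of any dimension with $D\le\rho\gamma_0$ and $\sigma(\cdot)\le\sigma$. Up to universal constants,*
$$\inf\,\sup\ \frac{\mathbb ER_T}{LD_{\gamma_0}\sqrt T}\ \asymp\ 1+\frac\sigma L\sqrt{\log\rho}.$$
*The same holds with $T(f(\hat x)-f(x_*))$ in place of $R_T$. A single algorithm attains this order for all $\sigma$ and $T$.*

## 5 An extension to noise measured at the minimizer

For nonsmooth losses, subgradients can be very noisy along the whole trajectory even when all samples share a minimizer. We now show that such noise is harmless too.

**Assumption 2.** We have $f=\mathbb EF(\cdot,\xi)$, with $F(\cdot,\xi)$ convex and $G(x,\xi)\in\partial F(x,\xi)$. There is a selection $G_*(\xi)\in\partial F(x_*,\xi)$ of norm at most $L$, whose mean $m_*$ satisfies $\langle m_*,x-x_*\rangle\ge0$ on $\Theta$. Its covariance has top eigenvalue at most $\sigma_*^2$, for a known $\sigma_*\le L$.

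**Algorithm 2** is Algorithm 1 with one call per round, and with steps 3 and 4 replaced by
$$\hat g_j=(1-3\theta_ja_j)\,g,\qquad p_j\leftarrow p_j(1+\theta_ja_j),$$
$$Q\leftarrow Q-\langle\hat g_\infty,v_\infty\rangle+\theta_\infty a_\infty^2/B_k,\qquad W_k\leftarrow W_k+\omega,\quad\omega=4\|g\|^2+\lambda_k\sigma_*^2.$$

**Theorem 3.** *Under Assumptions 1 and 2, with $S_T=\sum_{t\le T}\|G_t\|^2$, Algorithm 2 satisfies, for all $T\ge1$,*
$$\mathbb ER_T\le cD_{\gamma_0}\Big(\mathbb E\sqrt{S_T}+\sigma_*\sqrt{\lambda_{k^*}T}+L\lambda_{k^*}\Big).$$

The proof is in Appendix C. The instances of Proposition 1 satisfy Assumption 2 with $\sigma_*=\sigma$, so Corollary 3 also holds for this class. If $x_*$ minimizes every $F(\cdot,\xi)$ on $\mathbb R^d$, we may take $\sigma_*=0$.

## 6 Discussion

In the leading terms of the regret, an unknown distance costs a logarithm only on the noise in one direction. Nonsmoothness and high-rank noise cost the same, up to constants, as when the distance is known.

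**Limitations.**

**1)** Our bounds hold in expectation, whereas the stochastic bound of [CGS23] holds with high probability. The constants are large, and we ran no experiments.

**2)** The algorithms need $L$, although it enters only the last term. Some such knowledge is unavoidable with noise [CH24]. We do not claim that this term is optimal for $T<\log^2\rho$.

**3)** Without a bound $\rho$, the last two terms of Theorem 1 carry extra iterated logarithms. We do not know whether they are needed.

**4)** Algorithm 1 adapts to the noise level, but Algorithm 2 must be given $\sigma_*$. For nonsmooth losses, adaptation to $\sigma_*$ is open.

**5)** Unlike the method of [CGS23], ours restart and mix several iterates. They are not step-size rules.

## A Proofs for Section 4

**The projection step.** Step 2 is the constraint reduction of [Cut20]. It satisfies
$$\|g\|\le\|G_t\|,\qquad\langle g,z-x_*\rangle\ge\langle G_t,x_t-x_*\rangle,\qquad\mathbb E_t\langle\delta,u\rangle^2\le\sigma(x_t)^2\|u\|^2\tag5$$
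for every predictable $u$.

The first inequality holds because $g$ is either $G_t$ or its component orthogonal to $n$. For the second, write
$$\langle g,z-x_*\rangle=\langle G_t,x_t-x_*\rangle+\langle g,z-x_t\rangle+\langle G_t,n\rangle_-\langle n,x_t-x_*\rangle .$$
The last two terms are nonnegative, since $\langle g,n\rangle\ge0$ and $x_t$ is the projection of $z$.

For the third, write $u=u_\perp+sn$ with $u_\perp\perp n$, taking $s=0$ if $n=0$. Then $\langle g,u\rangle=\langle G_t,u_\perp\rangle+s(\langle G_t,n\rangle\vee0)$. Its standard deviation is at most $\sigma(x_t)(\|u_\perp\|+|s|)\le\sqrt2\,\sigma(x_t)\|u\|$. Conclude with $\mathbb E_t\langle\delta,u\rangle^2=\frac12\mathrm{Var}_t\langle g,u\rangle$.

**Bounds within a phase.** In an open phase $k$ we have $\lambda_k\ge1$ and $h\ge16L\lambda_k$. Therefore
$$\|z\|\le2B_k,\quad\|z-z_j\|\le4B_k,\quad\theta_j\le\theta_\infty\le\frac1{16LB_k},\quad\omega\le22\lambda_kL^2\le\frac{h^2}{10\lambda_k}.\tag6$$
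So Lemma 1 applies, and $\|\hat g_j\|^2\le\omega$. Over a run, $\sum_kW_k\le2h^2$, and hence $\sum_k\tau_k\le3h$. By (2), (5) and Lemma 1(i), every expert satisfies
$$\mathbb E_t\langle\hat g_j,z-x_*\rangle\ge\tfrac34\big(f(x_t)-f(x_*)\big)\ge0.\tag7$$

In (8) and (9), sums run over any initial segment of the phase, and $W_k,\tau_k$ take their values at its end. For an integer expert, Lemma 1(ii) gives
$$\sum\langle\hat g_j,z-z_j\rangle\le\gamma_kh\log\frac1{\pi_j}+\frac{\gamma_kW_k}{h\pi_j}\le\frac{3\gamma_kh}{\pi_j}.\tag8$$
For the scout it gives the bound $B_kh/\lambda_k+2B_kW_k/h\le2B_k\tau_k$. Moreover, (3) gives $\sum\langle\hat g_\infty,y-u\rangle\le B_k\tau_k/2$ when $\|u\|\le\gamma_k$. Adding these,
$$\sum\langle\hat g_\infty,z-B_kv_\infty-u\rangle\le3B_k\tau_k\qquad\text{for all }\|u\|\le\gamma_k.\tag9$$

Finally, follow a direction $v$, updated with gradients $\hat g$, over consecutive rounds of a run. By (3),
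$$\sum\langle\hat g,v-u\rangle\le2h+\frac{2h^2}{2h}=3h\qquad\text{for all }\|u\|\le1.\tag{10}$$

**Proof of Lemma 2.** We drop the indices $k$ and $\infty$, except in $z_\infty$. Since $\|x_*\|\le\gamma$, inequality (9) gives
$$\sum\langle\hat g,z-x_*\rangle\le3B\tau-BQ.$$
Define $X=-\theta\langle\hat g,z-x_*\rangle$ and $Y=\theta^2\gamma^2\omega=\lambda\omega/h^2$. Then $\theta B\tau=1+\sum Y$. Passing the test therefore implies
$$\sum X>29\Big(1+\sum Y\Big).\tag{11}$$
By (6), (7) and $\|z-x_*\|\le3B$, we have $\mathbb E_tX\le0$, $|X|\le1/4$ and $0\le Y\le1/10$.

Next we bound the variance. Put $b=\theta\langle g,z-x_*\rangle$, so that $|b|\le3/16$. The variable $-X$ is the average of two variables distributed as $(1-\theta a')b$. As $a'$ and $b$ are conditionally independent,
$$\mathrm{Var}_tX\le\mathbb E_t(1-\theta a')^2\,\mathrm{Var}_tb+(\mathbb E_tb)^2\,\mathrm{Var}_t(\theta a)\le2\big(\mathrm{Var}_tb+\mathrm{Var}_t(\theta a)\big).$$
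The two variances satisfy
$$\mathrm{Var}_tb=2\theta^2\mathbb E_t\langle\delta,z-x_*\rangle^2\le4\theta^2\mathbb E_t\big[\langle\delta,z\rangle^2+\gamma^2\|\delta\|^2\big],$$
$$\mathrm{Var}_t(\theta a)=4\theta^2\mathbb E_t\big[\pi\langle\delta,z-z_\infty\rangle^2\big].$$
Comparing with the definition of $\omega$ yields $\mathrm{Var}_tX\le8\,\mathbb E_tY$.

Let $Z=X-7Y$. Then $\mathbb E_tZ\le-7\,\mathbb E_tY$, and
$$\mathrm{Var}_tZ\le16\,\mathbb E_tY+98\,\mathbb E_tY^2\le26\,\mathbb E_tY.$$
Since $|Z-\mathbb E_tZ|\le4$ and $e^s\le1+s+s^2$ for $s\le1$,
$$\mathbb E_te^{Z/4}\le\exp\big(\mathbb E_tZ/4+\mathrm{Var}_tZ/16\big)\le1.$$
Thus $\exp(\sum Z/4)$, stopped at the end of the phase, is a nonnegative supermartingale starting from $1$. On the event (11) it exceeds $e^{29/4}$. By Ville's maximal inequality, this has probability at most $e^{-29/4}\le1/4$. ∎

**Proof of Lemma 3.** We truncate all phases at round $T$. In each phase we choose a reference expert, and write $\hat g,v$ for its gradient and direction. The choice is predictable, so by (7) the expected regret is at most $\frac43\mathbb E\sum\langle\hat g,z-x_*\rangle$.

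*Phases with $B_k<\gamma_*$.* The reference is the scout. Write
$$z-x_*=(z-B_kv)-(\gamma_*-B_k)v+\gamma_*(v-x_*/\gamma_*).\tag{12}$$
By (9) with $u=0$, the first two terms contribute at most $3B_k\tau_k+(\gamma_*-B_k)Q$ over the phase. Before the last round, $Q\le32\tau_k$. That round adds at most $3L\le\tau_k$. The contribution is therefore at most $36\gamma_*\tau_k$, and at most $108\gamma_*h$ over all these phases.

*Phases with $\gamma_k<\gamma_*\le B_k$.* The reference is expert $k^*$. Write
$$z-x_*=(z-z_{k^*})+\gamma_*(v-x_*/\gamma_*).$$
By (8), with $i=k^*-k$, the first term contributes in total at most
$$6\gamma_*h\sum_{i\ge1}(i+1)(i+2)2^{-i}=84\gamma_*h.$$

These two cases cover the phases $k<k^*$. Expert $k^*$ inherits the scout's direction, so $v$ follows a single gradient descent trajectory through all of them. By (10), the terms $\gamma_*(v-x_*/\gamma_*)$ contribute at most $3\gamma_*h$ altogether.

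*Phases with $k\ge k^*$.* The reference is expert $k$, whose prior is $1/4$. By (8) and (10), the phase contributes at most $15\gamma_kh$. By Lemma 2 it opens with probability at most $4^{-(k-k^*)}$. The expected total is at most $30\gamma_*h$.

The expected regret is thus at most $\frac43(108+84+3+30)\gamma_*h=300\gamma_*h$. ∎

## B Proof of Proposition 1

It suffices to obtain each of the two terms separately.

**The term $L$.** We use the classical bound [NY83, WS17]. In sufficiently high dimension, every randomized algorithm making $m$ exact first-order calls has expected error at least $cL\gamma_0/\sqrt m$ on some convex $L$-Lipschitz function over the ball of radius $\gamma_0$. This problem has no noise, and $D_{\gamma_0}=\gamma_0$.

**The term $\sigma\sqrt{\log\rho}$.** This is a rescaled form of the coin argument of [CH24]. Take $\Theta=[0,\rho\gamma_0]$ and $F(x,\xi)=\sigma\xi x$. Under $\mathbb P_\pm$, the sign $\xi$ has mean $\pm\varepsilon$, where $\varepsilon^2=\log\rho/(6m)\le1/6$. For $m$ samples,
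$$\mathbb E_+\Big(\frac{d\mathbb P_-}{d\mathbb P_+}\Big)^2=\Big(1+\frac{4\varepsilon^2}{1-\varepsilon^2}\Big)^m\le\rho.$$

Let $A=\{\hat x\ge\rho\gamma_0/2\}$. Under $\mathbb P_-$ we have $D_{\gamma_0}=\rho\gamma_0$. If $\mathbb P_-(A)\le1/2$, the expected error there is at least $\sigma\varepsilon D_{\gamma_0}/4$.

Otherwise, Cauchy–Schwarz gives $\mathbb P_+(A)\ge1/(4\rho)$. Under $\mathbb P_+$ we have $D_{\gamma_0}=\gamma_0$, so the expected error there is at least $\sigma\varepsilon D_{\gamma_0}/8$. ∎

## C Analysis for Section 5: proof of Theorem 3

We prove the counterparts of Lemmas 2 and 3.

**Pathwise bounds.** The bounds (6) still hold, and the weights $1-3\theta_ja_j$ lie in $[1/4,7/4]$. Hence $\|\hat g_j\|^2\le\omega$, inequality (10) holds, and a round adds at most $3L$ to $Q$. Inequality (4), with $a_j$ in place of $\bar a_j$, now reads
$$\sum\big(\langle\hat g_j,z-z_j\rangle+2\theta_ja_j^2\big)\le\log(1/\pi_j)/\theta_j .$$
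So (8) and (9) remain true with $2\theta_j\sum a_j^2$ added to their left sides.

**Replacing (7).** Let
$$\zeta=\langle G_*(\xi_t)-m_*,x_t-x_*\rangle,\qquad r_t=\langle g,z-x_*\rangle-\zeta.$$
By (5), the monotonicity of $\partial F(\cdot,\xi_t)$ and Assumption 2,
$$\langle g,z-x_*\rangle\ge\langle G_t,x_t-x_*\rangle\ge\langle G_*(\xi_t),x_t-x_*\rangle\ge\zeta.$$
Thus $r_t\ge0$. Also $\mathbb E_t\zeta=0$, so $\mathbb E_tr_t\ge f(x_t)-f(x_*)$. Since $\|x_t-x_*\|\le\|z-x_*\|$,
$$\mathbb E_t\zeta^2\le\sigma_*^2\|z-x_*\|^2,\qquad|\zeta|\le2L\|z-x_*\|.$$
For any expert, whose index we drop, and any $M>0$, we have $3|a\zeta|\le Ma^2+9\zeta^2/(4M)$. Therefore
$$0\le\frac{r_t}4\le(1-3\theta a)r_t\le\big[\langle\hat g,z-x_*\rangle+M\theta a^2\big]-\zeta+\frac{9\theta\zeta^2}{4M}.\tag{13}$$

**The test.** Let $k\ge k^*$, and take the scout with $M=1$. The brackets in (13) sum to
$$\sum\big(\langle\hat g,z-B_kv-x_*\rangle+2\theta a^2\big)-B_kQ\le3B_k\tau_k-B_kQ.$$
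Put $Z=-\theta\zeta+\frac94\theta^2\zeta^2$ and $s=\lambda_k^2\sigma_*^2/h^2$. As $s\le\lambda_k\omega/h^2$, passing the test implies $\sum(Z-29s)>29$.

We have $|\theta\zeta|\le3/8$ and $\mathbb E_t(\theta\zeta)^2\le9s$. Hence $|Z|\le1$, $\mathbb E_tZ\le21s$ and $\mathbb E_tZ^2\le31s$. It follows that
$$\mathbb E_te^{Z/4}\le1+\tfrac{21}4s+\tfrac{31}{16}s\le e^{29s/4}.$$
Ville's inequality again bounds the probability of passing by $1/4$.

**One run.** Use the reference experts of Lemma 3. Take $M=\gamma_*/B_k$ when the reference is the scout, and $M=1$ otherwise. For the scout, (12) shows that the brackets in (13) sum over a phase to
$$\sum\big(\langle\hat g,z-B_kv\rangle+\theta a^2\big)+(\gamma_*-B_k)Q+\gamma_*\sum\langle\hat g,v-x_*/\gamma_*\rangle.$$
The strengthened forms of (8) and (9) absorb the terms $\theta a^2$ in all three cases. As in Lemma 3, the brackets have expected total at most $225\gamma_*h$.

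It remains to bound the last term of (13). We have $\|z-x_*\|\le3\gamma_*$ when the reference is the scout, and $\|z-x_*\|\le3B_k$ otherwise. In both cases,
$$\mathbb E_t\frac{9\theta\zeta^2}{4M}\le21(\gamma_k\vee\gamma_*)\frac{\lambda_k\sigma_*^2}h.$$
The quantities $\lambda_k\sigma_*^2$ sum to at most $2h^2$ over the rounds of a run. These terms therefore contribute at most $42\gamma_*h$ over the phases $k<k^*$, and at most $42\gamma_kh$ in each later phase. By the bound on the test, their expected total is at most $126\gamma_*h$. The expected regret of the run is thus at most $4(225+126)\gamma_*h$.

**Summing over runs.** The proof of Theorem 2 now applies with
$$H=\sqrt{4S_T+\lambda_{k^*}\sigma_*^2T}+16L\lambda_{k^*},$$
and gives $\mathbb ER_T\le c\gamma_*\,\mathbb EH$. ∎
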